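# From Three Paradoxes to Three Laws: The Information Inequalities of Computationally Bounded Observers

Claude

*Autonomous unpublished manuscript*

## Abstract

Which laws of information theory can a computationally bounded observer still rely on? Is the list finite? Does structural information obey laws of its own? Finzi et al. (2026) split time-bounded description length into epiplexity and time-bounded entropy, and showed that several classical principles fail under a time bound. We determine what remains. Assuming one-way functions, the linear inequalities for time-bounded description length, on any number of variables, are exactly the consequences of three elementary laws. Every table of values consistent with these laws occurs for some data. Under further standard assumptions, epiplexity alone satisfies no linear inequality except nonnegativity, and the same holds for time-bounded entropy. We also determine the inequalities that involve both parts, in two settings. Observers who only evaluate likelihoods keep exactly the covering inequalities of Shannon's theory, such as Shearer's. Relative to a random oracle, observers who must also sample keep only the three laws.

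## 1 Introduction

Much of the usefulness of Shannon entropy comes from its calculus. We expand a joint entropy, drop a condition or apply submodularity without knowing anything about the data. Finzi et al. (2026) propose measures better suited to learning systems. Among all models that run within a time budget, they select the one with the shortest two-part code. Its length is the *epiplexity* $\mathrm S_T$, its loss is the *time-bounded entropy* $\mathrm H_T$, and their sum is $\mathrm{MDL}_T$. Through three apparent paradoxes, they show that classical intuitions can mislead us about these quantities. For example, the cost of a pair depends on which member is predicted first.

Counterexamples alone do not tell us which manipulations are safe. We therefore ask for the complete list. For disjoint groups of variables $A,B,C$, three inequalities hold up to logarithmic error and a polynomial change in the budget.

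> **Law 1: Models can be composed.** $\mathrm{MDL}(A,C\mid B)\le \mathrm{MDL}(C\mid B)+\mathrm{MDL}(A\mid B,C)$.
>
> **Law 2: A condition can be ignored.** $\mathrm{MDL}(A\mid B,C)\le \mathrm{MDL}(A\mid B)$.
>
> **Law 3: Part of the target can be given away.** $\mathrm{MDL}(A\mid B,C)\le \mathrm{MDL}(A,C\mid B)$.

Our first result is that there are no others, provided one-way functions exist (Section 3). Any linear inequality that does not follow from these laws and nonnegativity fails by a constant fraction of the length of the data, at every sufficiently large polynomial budget. The resulting calculus is finite and decidable by linear programming. Shannon's calculus has no finite basis even for four variables (Matúš, 2007).

The main tool is a way to charge a chosen number of program bits for each ability a model might have (Section 4). It also lets us control how the total divides into structure and randomness (Section 5). There we find that neither part obeys any nontrivial law separately, and that the laws connecting them can depend on whether a model must generate data or only score it.

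## 2 Background

### 2.1 What Is an Information Inequality?

Fix $m$ and consider variables $X_1,\dots,X_m$, with $X_A=(X_i)_{i\in A}$. A *term* is a pair $e=(A_e\mid B_e)$ of disjoint subsets of $[m]$ with $A_e\ne\emptyset$. Its *scope* is $\bar e=A_e\cup B_e$. Let $\mathcal E$ be the set of all $3^m-2^m$ terms, and put
$$\mathcal E_f=\{e\in\mathcal E:\bar e\subseteq\bar f\}.$$
For $d\in\mathbb R^{\mathcal E}$ and $F\subseteq\mathcal E$, write $d(F)=\sum_{e\in F}d(e)$.

A classical information inequality is a homogeneous linear inequality among the numbers $\mathrm H(e)=\mathrm H(X_{A_e}\mid X_{B_e})$ that holds for all finitely supported variables. We call it a *covering inequality* if it has the form
$$\mathrm H(f)\le\sum_{e\in F}\kappa_e\,\mathrm H(e),\qquad F\subseteq\mathcal E_f,\quad \kappa_e\in\mathbb Q_{\ge0}.\tag{1}$$
Shearer's inequality $\mathrm H(123)\le\frac12[\mathrm H(12)+\mathrm H(13)+\mathrm H(23)]$ is an example. Monotonicity, $\mathrm H(1)\le\mathrm H(12)$, is not, because its right side leaves the scope of its left side.

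### 2.2 Epiplexity and Time-Bounded Entropy

Programs run on a fixed efficient prefix-free universal machine. They receive the size parameter $n$ and the lengths of the variables. Logarithms are in base 2, and cryptographic security is against non-uniform polynomial-time adversaries.

**Definition 1 (Evaluators and models).** A *$T$-time evaluator* is a program that computes dyadic numbers $P(x\mid y)\ge0$ in time $T$, with $\sum_xP(x\mid y)\le1$ for every $y$. It is a *$T$-time model* if it can also sample in time $T$: given $y$, it outputs each $x$ with probability exactly $P(x\mid y)$, and otherwise aborts.

**Definition 2 (after Finzi et al., 2026).** For a tuple $(Z,X_1,\dots,X_m)$ and a term $e$, choose the $T$-time model minimizing
$$|P|+\mathbb E\big[\log 1/P(X_{A_e}\mid X_{B_e},Z)\big],$$
preferring the shorter program in a tie. The two summands are $\mathrm S_T(e)$ and $\mathrm H_T(e)$, and their sum is $\mathrm{MDL}_T(e)$. Minimizing over evaluators instead gives the *likelihood-only* versions.

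The common context $Z$ may be empty. Only the sources in Theorem 11 use it.

**Aborting.** Finzi et al. require total mass exactly one. Allowing aborts amounts to allowing the data to be padded with zeros, since a sampler can then output a flagged copy of its failed random tape. All the profiles we construct are also realized under their convention, so the results excluding further laws hold for it unchanged. Laws 1 and 2 hold for it as well. Our proof of Law 3 needs aborts or padding.

## 3 Three Laws of Time-Bounded Information

Combining programs costs some time and a few bits. We therefore compare leading-order values that do not depend on the choice of polynomial budget.

**Definition 3 (Profile).** A *source* is a sequence of tuples $(Z,X_1,\dots,X_m)$, indexed by $n$, of length polynomial in $n$. It has *MDL profile* $d\in\mathbb R^{\mathcal E}$ if, for every sufficiently large integer $c$ and $T=n^c$,
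$$\mathrm{MDL}_T(e)=d(e)\,n+o(n)\qquad\text{for all }e\in\mathcal E.$$
It has *joint profile* $(s,h)$ if, in the same sense, $\mathrm S_T(e)=s(e)n+o(n)$ and $\mathrm H_T(e)=h(e)n+o(n)$.

Let $\Gamma$ be the cone of nonnegative vectors satisfying Laws 1–3 for all pairwise disjoint $A,B,C$ with $A,C\neq\emptyset$.

> **Theorem 4 (The three laws are complete).** Every MDL profile lies in $\Gamma$. If one-way functions exist, every $d\in\Gamma$ is the MDL profile of a source with empty context. Its variables have length $O(n)$ and can be sampled by polynomial-size circuits.
>
> Proof: see Appendices A.1 and A.3.

By Farkas' lemma, the linear inequalities valid for all MDL profiles are then exactly the nonnegative combinations of the three laws and $d\ge0$.

**Most of the classical calculus is lost.** For $m=3$, put $d(123\mid\emptyset)=2$ and give every other term the value $1$. This vector lies in $\Gamma$ and violates both submodularity and Shearer's inequality. Moreover, $\Gamma$ has full dimension $3^m-2^m$, by Lemma 12(b). No linear identity survives, whereas the classical chain rule confines Shannon entropies to dimension $2^m-1$.

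**The dependence on order is almost arbitrary.** Predicting the variables one at a time incurs terms of the form $(i\mid B)$. Across all $m!$ orders, their only constraint is that more context never hurts.

> **Corollary 5.** Assume one-way functions exist. Let $c(i\mid B)\ge0$ be given for all $i\notin B$, and be nonincreasing in $B$. Then some MDL profile satisfies $d(i\mid B)=c(i\mid B)$ for all $i$ and $B$.
>
> Proof: see Appendix A.3.

## 4 Putting a Price on Structure

We build sources in two stages. First we attach to each sample a short *token* for each term, which makes that term cheap to predict. Then we mask each token with a long key that is a fixed parameter of the distribution. A model that wants the token must pay for the key.

**Definition 6 (Token source).** Let $h\in\mathbb Q_{\ge0}^{\mathcal E}$, and let real numbers $u(f,F)\ge0$ be given for $f\in\mathcal E$ and $F\subseteq\mathcal E_f$. A *token source with rates $(h,u)$* is a polynomial-time samplable tuple $(Z,X_1,\dots,X_m,(\tau_e)_{e\in\mathcal E})$, with $|X_i|=O(n)$ and $|\tau_e|=\ell=o(n)$, that has two properties.

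- **(T1)** For each $e$, a single polynomial-time model $Q_e$, using $O(n)$ random bits, always achieves
$$Q_e(X_{A_e}\mid X_{B_e},Z,\tau_e)\ge2^{-h(e)n-o(n)}.$$
- **(T2)** For each $f$, each $F\subseteq\mathcal E_f$, each $\varepsilon>0$ and each sequence of models $P$ of polynomial length and running time,
$$\Pr\big[P(X_{A_f}\mid X_{B_f},Z,\tau_F)\ge2^{-(u(f,F)-\varepsilon)n}\big]\to0.$$

> **Lemma 7 (Pricing).** Suppose a token source has rates $(h,u)$, and $s\ge0$ satisfies
> $$s(F)+u(f,F)\ge s(f)+h(f)\qquad\text{for all }f\text{ and }F\subseteq\mathcal E_f.\tag{2}$$
> Then some source with the same context has MDL profile $s+h$. Its variables have length $O(n)$, and it is samplable by polynomial-size circuits. If (2) is strict whenever $F\ne\{f\}$, its joint profile is $(s,h)$.
>
> These conclusions also hold when aborts are forbidden. They hold for the likelihood-only quantities if (T2) holds for evaluators. The lemma holds relative to any oracle.
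>
> Proof: see Appendix A.2.

The difficulty is that a program could store a joint digest of several keys. We show that it gains essentially nothing by doing so: every program behaves as though it had bought some set of keys at full price.

## 5 How Structure and Randomness Divide the Total

### 5.1 Likelihood Evaluation Preserves Exactly the Covering Inequalities

Evaluators can be multiplied. If $P_{12},P_{13},P_{23}$ score the three pairs, then $\sqrt{P_{12}P_{13}P_{23}}$ has total mass at most one and scores the triple. This construction pays half of each loss but stores each program in full. Accordingly, let $\mathcal R$ be the set of pairs $(s,h)\ge0$ such that
$$s(f)+h(f)\le\sum_{e\in F}\big[s(e)+\kappa_eh(e)\big]\quad\text{for every covering inequality (1).}\tag{3}$$

**Assumption 8.** The following primitives exist.

1. A one-way permutation.
2. Non-interactive witness-indistinguishable proofs for NP, with no setup, a deterministic verifier, and perfect completeness and soundness.
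3. Leveled fully homomorphic encryption with deterministic evaluation and correctness for all random coins. Key generation, encryption of a bit, decryption and the length of an evaluated ciphertext are polynomial in the security parameter and the circuit depth.

The second follows from the decision linear assumption (Groth et al., 2012). The third follows from learning with errors, using truncated noise (Brakerski et al., 2012).

> **Theorem 9.** Every likelihood-only joint profile lies in $\mathcal R$. Under Assumption 8, such profiles are dense in $\mathcal R$. The sources witnessing density have empty context, and have the same joint profile for models as for evaluators.
>
> Proof: see Appendix A.4.

The construction adds together pseudorandom samples from many classical sources. A token certifies that removing all but one summand leaves a compressible string, without revealing which summand remains. The observer must allow for every possibility, so the hardest one determines its loss.

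### 5.2 Neither Part Obeys a Law of Its Own

The last sentence of Theorem 9 gives a consequence for the original quantities.

> **Corollary 10.** Under Assumption 8, the vectors $s$ occurring in joint profiles are dense in $\mathbb R_{\ge0}^{\mathcal E}$. So are the vectors $h$.
>
> Proof: see Appendix A.5.

For example, two variables can have arbitrarily little epiplexity, both separately and given each other, compared with the epiplexity of the pair. Conditioning can also increase time-bounded entropy by any constant factor.

### 5.3 Sampling Can Leave Only the Three Laws

A geometric mean of likelihoods is easy to evaluate, but may be hard to sample from. Relative to a random oracle, this obstruction removes every additional law.

> **Theorem 11.** With probability one over a random oracle available to sources and models, the closure of the set of joint profiles is
> $$\{(s,h):s\ge0,\ h\ge0,\ s+h\in\Gamma\}.$$
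> The sources use a context of $O(n)$ bits.
>
> Proof: see Appendix A.6.

Thus no further linear inequality among epiplexities and time-bounded entropies, valid in every context, has a relativizing proof. In this setting Shearer's inequality fails for $\mathrm H_T$ even when every epiplexity is an arbitrarily small fraction of the total.

## 6 Additional Related Work

Zhang and Yeung (1998) found the first entropy inequality that does not follow from Shannon's basic inequalities. Hammer et al. (2000) showed that Kolmogorov complexity satisfies the same linear inequalities as entropy, and Bauwens et al. (2022) transferred these inequalities to space-bounded complexity.

Under time bounds, earlier work concentrates on individual laws. Symmetry of information and the chain rule are studied by Longpré and Watanabe (1995), Hirahara et al. (2023), Kabanets and Kolokolova (2025), and Hu et al. (2026). Xu et al. (2020) introduce $\mathcal V$-entropy, which is close to our likelihood-only entropy. Finzi et al. (2026) prove a superlogarithmic gap between two prediction orders. Park et al. (2026) show that deletion and other rewritings can raise epiplexity by at least a logarithmic amount. Both of the last two papers use fixed secret keys to create epiplexity, as we do. We know of no earlier complete description of the linear inequalities for a time-bounded measure in the presence of one-way functions.

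Our combinatorics comes from database theory. Derivations and the closed-set construction in Appendix A.3 go back to Armstrong (1974), and Naumov and Tao (2015) axiomatize dependencies with costs. Unlike their costs, ours can increase when part of the target is discarded. Abo Khamis et al. (2017) derive Shannon-type bounds on database joins from four rules. Law 1 is their composition rule, and Laws 2 and 3 together form their conditional submodularity rule. Their other two rules fail here. Covering inequalities are dual to their entropic bound, which they show can improve on all Shannon-type bounds.

Several proof techniques are borrowed. Lemma 7 is a form of multi-instance randomness extraction (Dinur et al., 2023; Guan et al., 2023), proved here by a Johnson-bound argument. Multiplying evaluators uses the duality between entropy and Brascamp–Lieb inequalities (Carlen and Cordero-Erausquin, 2009). Type classes are used as by Chan and Yeung (2002). Our certificates combine the proof compression of Gentry et al. (2015) with the two-key method of Naor and Yung (1990). Hsiao et al. (2007) earlier placed non-interactive proofs inside a distribution to separate computational entropies. Lemma 14 uses the multi-instance method for salted oracles (see Chung et al., 2020).

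## 7 Discussion

For arguments about arbitrary data, the quantity to manipulate is the sum of epiplexity and time-bounded entropy, and three rules suffice. Any other linear step needs a hypothesis about the data or the model class. Our sources are artificial and contain fixed secret keys, so natural data and neural estimators may well satisfy more.

Two questions remain open. Without an oracle, Assumption 8 places the closure of the joint profiles for sampling models between $\mathcal R$ and the region of Theorem 11. We have determined its images under $s$, $h$ and $s+h$ (the last by Theorem 4 and the tie-breaking remark in Appendix A.3), but not the region itself. We also do not know whether Law 3 holds when both aborting and padding are forbidden.

## Appendix Outline

**Appendix A.1** proves the three laws and restates them as derivations. **Appendix A.2** proves the pricing lemma. **Appendices A.3, A.4 and A.6** construct the token sources for Theorems 4, 9 and 11. **Appendix A.5** proves Corollary 10. Constants may depend on $m$ and on the target profile, and $n$ is sufficiently large throughout.

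## A Proofs

We will use one elementary bound. If $\Pr[X=x\mid Y=y]\le2^{-k}$ for all $x,y$, then every evaluator satisfies
$$\Pr[P(X\mid Y)\ge2^{-\theta}]\le2^{\theta-k},\tag{4}$$
because at most $2^\theta$ strings pass the test for each $y$. As in the analysis of pseudorandom generators by Finzi et al., the test is efficient, so its probability changes negligibly between indistinguishable distributions.

### A.1 The three laws hold and generate all derivations

For Law 1, run the optimal model for $(C\mid B)$ and then the one for $(A\mid B\cup C)$, multiplying their probabilities. For Law 2, ignore $X_C$. For Law 3, use
$$Q(x_A\mid x_B,x_C,z)=P(x_A,x_C\mid x_B,z).$$
Its sampler runs $P$ and aborts unless the sampled $x_C$ equals the given one.

Comparison with the uniform model shows that optimal programs have polynomial length. Each construction therefore adds $O(\log n)$ bits and polynomial time. Dividing by $n$ shows that every MDL profile lies in $\Gamma$. The argument relativizes.

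For $F\subseteq\mathcal E_f$, the *closure* of $B_f$ is the least set $K\supseteq B_f$ such that $B_e\subseteq K$ implies $A_e\subseteq K$ for every $e\in F$. We say that $F$ *derives* $f$ if $F\subseteq\mathcal E_f$ and this closure contains $A_f$.

**Lemma 12.**

- (a) A vector $d\ge0$ lies in $\Gamma$ if and only if $d(f)\le d(F)$ whenever $F$ derives $f$.
- (b) Put $s^\circ(A\mid B)=3m+|A|-|B|$. If $F\ne\{f\}$ derives $f$, then $s^\circ(F)\ge s^\circ(f)+1$.
- (c) In every covering inequality (1), $F$ derives $f$.

*Proof.* (a) Each law is an instance of a derivation. Conversely, let $d\in\Gamma$ and let $F$ derive $f$. There are distinct $e_1,\dots,e_r\in F$ and a chain $B_f=K_0\subsetneq\dots\subsetneq K_r=\bar f$ with $B_{e_t}\subseteq K_{t-1}$ and $K_t=K_{t-1}\cup A_{e_t}$. Law 3 moves $A_{e_t}\cap K_{t-1}$ into the condition of $e_t$, and Law 2 adds the rest of $K_{t-1}$. Hence $d(K_t\setminus K_{t-1}\mid K_{t-1})\le d(e_t)$. Sum these bounds using Law 1.

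(b) All values of $s^\circ$ lie in $[2m+2,4m]$, which settles $|F|\ge2$. The empty set derives nothing. If $F=\{e\}$, then $A_e\supseteq A_f$ and $B_e\subseteq B_f$, and one inclusion is strict.

(c) Let $K$ be the closure. Make the variables in $K$ constant, and let all the others equal one common fair bit. Then $\mathrm H(e)=0$ for every $e\in F$, while $\mathrm H(f)=1$ unless $A_f\subseteq K$. ∎

### A.2 Programs pay full price for their keys

We prove Lemma 7.

**The source.** Put $\gamma=2^{-\ell|\mathcal E|}/n$. Let $b$ be least with $2^b\ge2n^2/\gamma^2$, so that $\ell\le b=o(n)$. For each $e$ we will fix a key $k_e$ of $\lceil s(e)n\rceil$ bits. Regard its bits as the coefficients of a polynomial over $\mathbb F_{2^b}$, of degree less than $n^2$.

Sample the token source. Independently choose uniform $\alpha_e,\beta_e\in\mathbb F_{2^b}$ and $\rho_{e,i}\in\{0,1\}^\ell$. Let $\mathrm{pad}_e$ be the first $\ell$ bits of $\beta_ek_e(\alpha_e)$. Define
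$$Y=\Big(\alpha_e,\ \beta_e,\ \tau_e\oplus\mathrm{pad}_e\oplus\bigoplus_{i\in\bar e}\rho_{e,i}\Big)_{e\in\mathcal E},\qquad \tilde X_i=\big(0^{r+1},\,Y,\,(\rho_{e,i})_{e\in\mathcal E},\,X_i\big),$$
where $r=O(n)$ is specified next. The new source is $(Z,\tilde X_1,\dots,\tilde X_m)$.

**Upper bound.** The model for $f$ stores $k_f$. It samples $Y$ and the shares $\rho_{e,i}$ for $i\in A_f$ uniformly, at a cost of $o(n)$ bits. It reads the shares for $i\in B_f$ from its condition, unmasks $\tau_f$, and runs $Q_f$. Its length is at most $s(f)n+o(n)$, and its loss is at most $h(f)n+o(n)$.

Let $r$ be a common length for the random tapes of these models. When tape $w$ would cause an abort, output $1w$ followed by zeros. Such strings are evaluated by rerunning the tape. The upper bound is therefore attained without aborting.

**Fourier expansion of a program's loss.** Fix $f$, an evaluator $P$ for $f$, and a constant $M>\max u$. For $y=(\alpha_e,\beta_e,p_e)_e$, form the data using these $\alpha_e,\beta_e$, with $p_e$ in place of $\mathrm{pad}_e$. Put
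$$D(y)=\mathbb E\min\Big\{1,\ \frac{\log1/P(\tilde X_{A_f}\mid\tilde X_{B_f},Z)}{Mn}\Big\},$$
where the expectation is over the token source and the shares. The function $D$ takes values in $[0,1]$ and does not depend on the keys.

For $F\subseteq\mathcal E$, let $a_F$ be the mean of $D$ when all $\alpha_e,\beta_e$ are uniform, $p_e=\mathrm{pad}_e$ for $e\in F$, and the remaining $p_e$ are uniform. The true loss of $P$ is at least $Mn\,a_{\mathcal E}$. For $v\in(\{0,1\}^\ell)^{\mathcal E}$, write $\operatorname{supp}v=\{e:v_e\ne0\}$ and
$$\chi_{v,k}(y)=\prod_e(-1)^{v_e\cdot(p_e\oplus\mathrm{pad}_e)}.$$
With inner products taken over uniform $y$, expanding the indicators of $p_e=\mathrm{pad}_e$ gives
$$a_F=\sum_{\operatorname{supp}v\subseteq F}\langle D,\chi_{v,k}\rangle.$$
Call $v$ *heavy* if $|\langle D,\chi_{v,k}\rangle|\ge\gamma$, and let $F^*$ be the union of the supports of the heavy $v$. Every summand of $a_{\mathcal E}$ missing from $a_{F^*}$ is smaller than $\gamma$ in absolute value, so
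$$|a_{\mathcal E}-a_{F^*}|\le1/n.\tag{5}$$

**Few keys make a character heavy.** Fix $v$. If $k$ and $k'$ differ on $\operatorname{supp}v$, averaging over the $\beta_e$ gives
$$0\le\langle\chi_{v,k},\chi_{v,k'}\rangle=\prod_{e\in\operatorname{supp}v}\Pr_\alpha[k_e(\alpha)=k'_e(\alpha)]\le\gamma^2/2.$$
Suppose $t$ distinct restrictions of $k$ to $\operatorname{supp}v$ make $v$ heavy. Add their characters with the signs of their correlations with $D$. Cauchy–Schwarz gives $t^2\gamma^2\le t+t^2\gamma^2/2$, so $t\le2/\gamma^2$.

Taking the union over $v$, we obtain lists $\Lambda_e(P,f)$ that do not depend on the keys, such that $e\in F^*$ implies $k_e\in\Lambda_e(P,f)$. Each list has size at most
$$\Lambda=2^{\ell|\mathcal E|+1}/\gamma^2=2^{o(n)}.$$

**Choosing the keys.** Choose them independently and uniformly. For fixed $P,f,F$, the event $F^*=F$ has probability at most $\Lambda^{|\mathcal E|}2^{-s(F)n}$. Fewer than $2^{s(F)n-\Delta+1}$ programs have length below $s(F)n-\Delta$. Take
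$$\Delta=|\mathcal E|\log\Lambda+\log\big(|\mathcal E|2^{|\mathcal E|}\big)+2=o(n).$$
A union bound shows that some choice of keys satisfies
$$|P|\ge s(F^*)\,n-\Delta\qquad\text{for all }P\text{ and }f.\tag{6}$$
Fix these keys. The choice does not depend on the time budget.

**Lower bound.** Let $P$ be optimal for $f$ at a sufficiently large polynomial budget. The upper bound gives $|P|=O(n)$. Put $F=F^*\cap\mathcal E_f$. By splitting the values of $n$ into finitely many classes, we may treat $F$ as fixed.

In the experiment defining $a_{F^*}$, the masked token for each $e\notin F$ is uniform and independent of the rest of the evaluator's input. If $e\notin F^*$, this holds because $p_e$ is fresh. If $e\notin\mathcal E_f$, it holds because one of the shares belongs to a variable outside $\bar f$.

Thus $Y$ and the visible shares are computed from $\tau_F$, the keys, and randomness independent of the token source. Fix that randomness to minimize the truncated loss, and hardwire it along with the keys. This turns $P$ into a polynomial-length model for $X_{A_f}$ given $(X_{B_f},Z,\tau_F)$. Its sampler aborts if the added fields are incorrect. If $P$ is only an evaluator, the result is an evaluator.

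By (T2), $Mn\,a_{F^*}\ge u(f,F)n-o(n)$. With (5) and (6), this yields
$$|P|\ge s(F)n-o(n),\qquad \operatorname{loss}(P)\ge u(f,F)n-o(n).\tag{7}$$
Now (2) and the upper bound give the MDL profile. In the strict case they also force $F=\{f\}$ for large $n$. Since (2) gives $u(f,\{f\})\ge h(f)$, the two bounds in (7) and the upper bound on their sum give the joint profile. ∎

### A.3 One-way functions realize the whole cone

**Proof of Theorem 4.** Let $d\in\Gamma$ and fix an integer $M>\max d$. Let $G$ be a pseudorandom generator from $\lceil\sqrt n\rceil$ bits to $Mn$ bits (Håstad et al., 1999). Choose an independent seed $\sigma_K$ for each $K\subsetneq[m]$, and set
$$X_i=(G(\sigma_K))_{K\not\ni i},\qquad\tau_e=(\sigma_K)_{K:\ B_e\subseteq K,\ A_e\not\subseteq K}.$$
Pad the tokens to a common length. We claim the rates $h=0$ and
$$u(f,F)=\begin{cases}0&\text{if }F\text{ derives }f,\\ M&\text{otherwise.}\end{cases}$$

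Every block in $X_{A_e}$ either appears in $X_{B_e}$ or has its seed in $\tau_e$. A deterministic model therefore satisfies (T1).

For (T2), suppose $F$ does not derive $f$, and let $K$ be the closure of $B_f$. No token in $\tau_F$ contains $\sigma_K$. The block $G(\sigma_K)$ appears in $X_{A_f}$ and does not appear in $X_{B_f}$. Replace all its copies by one uniform string, which is an indistinguishable change, and apply (4).

Lemma 12(a) gives (2) with $s=d$, and Lemma 7 completes the proof. ∎

**Tie-breaking.** For small $\eta>0$, taking $s=d+\eta s^\circ$ makes (2) strict for $F\ne\{f\}$, by Lemma 12(b). Hence $(d,0)$ is also a limit of joint profiles.

**Proof of Corollary 5.** Let $d(f)$ be the minimum of $c(F)$ over sets $F$ of single-variable terms that derive $f$. Substituting derivations into a derivation gives a derivation, so $d\in\Gamma$ by Lemma 12(a). Every such derivation of $(i\mid B)$ contains a term $(i\mid B')$ with $B'\subseteq B$. Monotonicity of $c$ then gives $d(i\mid B)=c(i\mid B)$. Apply Theorem 4. ∎

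### A.4 The covering inequalities are sound and complete for evaluators

We prove Theorem 9.

**Soundness.** Fix a covering inequality and optimal evaluators $P_e$, omitting terms with $\kappa_e=0$. Fix $z$ and $x_{B_f}$, and put
$$Q(x_{A_f})=\prod_eP_e(x_{A_e}\mid x_{B_e},z)^{\kappa_e},\qquad W=\sum_{x_{A_f}}Q(x_{A_f}).$$
This is well defined because $F\subseteq\mathcal E_f$. If $W>0$, let $\mu=Q/W$, with the variables outside $A_f$ held constant. Cross-entropy is at least entropy, so
$$\mathrm H_\mu(f)=\log W+\sum_e\kappa_e\,\mathbb E_\mu[\log1/P_e]\ge\log W+\sum_e\kappa_e\mathrm H_\mu(e).$$
By (1), $W\le1$. Round $Q$ down to $2^{-\lceil\sum_e\kappa_e\lceil\log1/P_e\rceil\rceil}$, keeping zeros. The result is an evaluator of length $\sum_e|P_e|+O(\log n)$ and loss at most $\sum_e\kappa_e\operatorname{loss}(P_e)+O(1)$. This proves (3).

**Classical sources meeting the bound.** For strictly positive rational $h$, let $U_h(f,F)$ be the infimum of $\sum_e\kappa_eh(e)$ over covering inequalities with the given $f$ and $F$. It is infinite if there are none. It is positive, since giving a fair bit to one variable in $A_f$ shows that $\sum_e\kappa_e\ge1$.

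Call a map *blockwise* if it applies one fixed function to consecutive constant-size blocks, apart from zero padding.

**Lemma 13.** Suppose $0\le u<U_h(f,F)$, or $F=\{f\}$ and $u=h(f)$. There is a blockwise map $\mathrm{Samp}$ from $O(n)$ bits to tuples $(V_1,\dots,V_m)$ with the following properties.

1. On uniform input, every conditional probability of $V_{A_f}$ given $V_{B_f}$ is at most $2^{1-un}$.
2. For each $e\in F$, a blockwise code maps $V_{\bar e}$ to $\lceil h(e)n\rceil$ bits. A blockwise decoder recovers $V_{A_e}$ from these bits and $V_{B_e}$, for every output of $\mathrm{Samp}$.

*Proof.* In the second case, give $\lfloor h(f)n\rfloor$ uniform bits to one variable in $A_f$ and make the others constant.

In the first case, we claim that some finitely supported $\mu$ and some $a>0$ satisfy
$$a\mathrm H_\mu(f)>u,\qquad a\mathrm H_\mu(e)<h(e)\quad(e\in F).\tag{8}$$
The closure of the set of vectors $a(\mathrm H_\mu(f),(\mathrm H_\mu(e))_{e\in F})$ is a convex cone, because independent products add entropies. If the claim fails, this cone misses the open convex set $\{y_0>u,\ y_e<h(e)\}$. Some nonzero functional $\kappa_0y_0-\sum_e\kappa_ey_e$ is then nonpositive on the cone and nonnegative on that set.

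The unbounded directions of the set force $\kappa_0\ge0$ and all $\kappa_e\ge0$. Its corner gives $\kappa_0u\ge\sum_e\kappa_eh(e)$. Since $h>0$, we have $\kappa_0>0$. Normalize $\kappa_0$ to $1$ and approximate the other coefficients from above by rationals. This gives $U_h(f,F)\le u$, a contradiction.

By continuity, take $a$ and the probabilities of $\mu$ to be rational. For a large constant $t$ divisible by the denominators, let $\mathcal W$ be the set of length-$t$ sequences with empirical distribution $\mu$. By the multinomial estimate, each $B_e$-projection of an element of $\mathcal W$ has between $2^{t\mathrm H_\mu(e)-O(\log t)}$ and $2^{t\mathrm H_\mu(e)}$ extensions to a $\bar e$-projection. By permutation symmetry, these extensions are equally likely under the uniform distribution on $\mathcal W$.

Map $\lceil\log|\mathcal W|\rceil$ bits onto $\mathcal W$ so that each element has one or two preimages. This increases conditional probabilities by at most a factor of two. Let $\mathrm{Samp}$ output $\lfloor an/t\rfloor$ such blocks, and encode each block by the index of its extension. For large $t$, (8) gives both properties. ∎

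**Choosing the rates.** Let $(s_0,h_0)\in\mathcal R$ and $\eta>0$. Put $s=s_0+\eta s^\circ$, and choose rational $h$ with $h_0<h<h_0+\eta$ in each coordinate. By (3) and Lemma 12(b,c),
$$s(F)+U_h(f,F)>s(f)+h(f)\qquad\text{whenever }F\ne\{f\}.$$
For these $F$, choose $0\le u(f,F)<U_h(f,F)$ so that (2) is strict. Put $u(f,\{f\})=h(f)$. Since $\eta$ is arbitrary, Lemma 7 reduces the theorem to constructing a token source with these rates for which (T2) holds against evaluators.

**The data.** Call each pair $j=(f,F)$ a *mode*, and write $F_j=F$. Let $\mathrm{Samp}_j$ be its map from Lemma 13, with all variables padded to a common length. Let $G$ expand a $\lambda$-bit seed by running a pseudorandom function in counter mode. We set $\lambda$ below. With independent seeds, define
$$(X_1,\dots,X_m)=\bigoplus_j\mathrm{Samp}_j(G(\sigma_j)).$$

A *witness* is a tuple $\omega=(j,(\sigma_{j'})_{j'\ne j})$. Its *shift* is $\bigoplus_{j'\ne j}\mathrm{Samp}_{j'}(G(\sigma_{j'}))$. For $e\in F_j$, let $\mathrm{zip}_e(\omega,x_{\bar e})$ remove the shift and apply the code of mode $j$. Let $\mathrm{unzip}_e(\omega,x_{B_e},w)$ remove the shift from $x_{B_e}$, decode $w$, and restore the shift. Call $\omega$ *valid for $(e,x_{\bar e})$* if it is well formed, $e\in F_j$, and
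$$\mathrm{unzip}_e\big(\omega,x_{B_e},\mathrm{zip}_e(\omega,x_{\bar e})\big)=x_{A_e}.$$

Write $\omega_j$ for the witness made from the true seeds other than $\sigma_j$. It is valid for $(e,X_{\bar e})$ whenever $e\in F_j$. This remains true if $G(\sigma_j)$ is replaced by any other string.

**The tokens.** Using the one-way permutation $\pi$, commit to a bit $a$ as $(\pi(y),y',\langle y,y'\rangle\oplus a)$. This is hiding by the Goldreich–Levin theorem. Applied bitwise, it gives a commitment for which every string of the right length has exactly one opening, including the coins.

A token for $(e,x_{\bar e})$ has two slots, numbered $0$ and $1$, and a proof. Each slot holds a commitment to a witness, a fresh homomorphic public key, and an encryption of that witness. From $x_{\bar e}$, anyone can homomorphically evaluate the validity test in each slot, obtaining ciphertexts $v_0,v_1$. The witness-indistinguishable proof concerns only the slots and $v_0,v_1$. It asserts:

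> For some $b\in\{0,1\}$, slot $b$ was correctly generated from one string and some coins, and the secret key determined by those coins decrypts $v_b$ to $1$.

To verify a token, recompute $v_0,v_1$ and check the proof. Perfect soundness and correctness imply that any token that verifies contains a commitment to a valid witness.

An honest token puts the same valid witness in both slots and proves the statement using slot $0$. We generate $\tau_e$ in this way from $\omega_{(e,\{e\})}$.

The validity circuit has depth polynomial in $\lambda$ and $\log n$. Consequently, provided $\log n\le\lambda$, tokens have length at most $\lambda^c$ for a fixed constant $c$. Taking $\lambda=\lceil n^{1/(2c)}\rceil$ makes their length $o(n)$.

Honest tokens made from two valid witnesses $\omega,\omega'$ are indistinguishable, even given $x,\omega,\omega'$. To see this, make four changes in turn:

1. Change slot $1$ to $\omega'$.
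2. Switch the proof to slot $1$.
3. Change slot $0$ to $\omega'$.
4. Switch the proof back to slot $0$.

Steps 1 and 3 use hiding and semantic security for a slot whose coins the proof does not use. Steps 2 and 4 use witness indistinguishability.

**Verification of (T1).** Given $x_{B_e}$ and any string $\tau$, the sampler uniformly guesses openings of both commitments, an index $b$, and a string $w$ of $\lceil h(e)n\rceil$ bits. It aborts unless both openings are correct. With $\omega$ the witness in slot $b$, it computes $x_{A_e}=\mathrm{unzip}_e(\omega,x_{B_e},w)$, aborting if this is undefined. It outputs $x_{A_e}$ exactly when:

- $\tau$ verifies for $x_{\bar e}$;
- $b$ is the first slot whose committed witness is valid; and
- $w=\mathrm{zip}_e(\omega,x_{\bar e})$.

If $\tau$ verifies for $x_{\bar e}$, exactly one tape produces $x_{A_e}$. Otherwise none does. The output probability is therefore exactly $2^{-r}\mathbf 1[\tau\text{ verifies}]$, where $r=h(e)n+o(n)$ is the tape length. This is efficiently evaluable, and honest tokens always verify.

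**Verification of (T2).** Fix $j=(f,F)$. Switch each token in $\tau_F$ to the witness $\omega_j$. The seed $\sigma_j$ now enters only through $G(\sigma_j)$, so replace that string by a uniform one. Both changes are indistinguishable.

The data are now a sample from mode $j$ plus an independent shift. Their conditional probabilities for $f$ are at most $2^{1-u(f,F)n}$. Apply (4) to each fixed value of $\tau_F$, and take a union bound over its $2^{o(n)}$ values. The probability in (T2) is at most $2^{-\varepsilon n+o(n)}$ plus a negligible term. Only evaluation was used, so Theorem 9 follows. ∎

### A.5 Each part can be prescribed separately

We prove Corollary 10. By Theorem 9, it suffices to show that both projections of $\mathcal R$ are the whole nonnegative orthant.

**Prescribing $h$.** Take $s=Ms^\circ$ with $M\ge\max h$. If $F\ne\{f\}$, Lemma 12(b,c) gives $s(F)\ge s(f)+M$, which implies (3). If $F=\{f\}$, then $\kappa_f\ge1$, which also implies (3).

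**Prescribing $s$.** Put $h^\circ(e)=2m-|\bar e|-|B_e|>0$, and take $h=Mh^\circ$ with $M\ge\max s$. Test a covering inequality on a fair bit shared by the variables in $A_f$, with the other variables constant. The total weight of the terms with $A_e\cap A_f\ne\emptyset$ and $B_e\cap A_f=\emptyset$ must be at least one.

Each such term has $\bar e\subseteq\bar f$ and $B_e\subseteq B_f$. Hence $h^\circ(e)\ge h^\circ(f)+1$ unless $e=f$, and
$$\sum_{e\in F}\kappa_eh(e)\ge h(f)+M\cdot\mathbf 1[f\notin F].$$
If $f\in F$, we also have $s(F)\ge s(f)$. So (3) holds in both cases. ∎

### A.6 A random oracle realizes every division of the total

We prove Theorem 11. One inclusion was shown in Appendix A.1.

**Choosing the rates.** Let $s_0,h_0\ge0$ with $s_0+h_0\in\Gamma$, and let $\eta>0$. Put $s=s_0+\eta s^\circ$, choose rational $h$ with $h_0\le h<h_0+\eta$, and fix an integer $M>\max(s+h)$. Define
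$$u(f,F)=\min\big(\{M\}\cup\{h(F'):F'\subseteq F\text{ derives }f\}\big).$$
If $F\ne\{f\}$ and $F'\subseteq F$ derives $f$, Lemma 12 gives
$$s(F)+h(F')\ge(s_0+h_0)(F')+\eta s^\circ(F)>s(f)+h(f).$$
So (2) holds, strictly unless $F=\{f\}$. There are countably many pairs $(h,M)$. It therefore suffices to construct, for each pair, a token source that works with probability one.

**The source.** Choose independent uniform strings: a salt $z$ and variables $X_i$ of $Mn$ bits, passwords $w_e$ of $\lceil h(e)n\rceil$ bits, and tokens $\tau_e$ of $\ell=\lceil\sqrt n\rceil$ bits. Write $\mathcal O_z$ for the part of the oracle with prefix $(n,z)$, read in blocks of the required length. A query to any bit of a block counts as a query to that block. Put
$$c_e=\mathcal O_z(e,\tau_e,\rightarrow,X_{B_e},w_e)\oplus X_{A_e},\qquad c'_e=\mathcal O_z(e,\tau_e,\leftarrow,X_{\bar e})\oplus w_e,\tag{9}$$
and let $Z=(z,(c_e,c'_e)_e)$. The *forward rule* for $e$ reveals $X_{A_e}$ from the premises $X_{B_e},w_e$. The *backward rule* reveals $w_e$ from the premises $X_{\bar e}$.

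**Verification of (T1).** The sampler guesses a password and applies the forward rule. It aborts unless the backward rule returns the same password. Each output has at most one successful password, which the evaluator recovers by the backward rule and checks by the forward rule. The true value has probability $2^{-|w_e|}$.

**Real and ideal instances.** For (T2), fix $f$, $F\subseteq\mathcal E_f$, a rational $\varepsilon>0$ and $T=n^c$, and write $u=u(f,F)$. The *ideal* instance replaces $c_e,c'_e$ by uniform strings for all $e\notin F$.

For now, fix a program clocked at $T$ steps, the salt, and the oracle outside $\mathcal O_z$. Either instance can be generated as follows. Choose all $c_e,c'_e$ and a base oracle uniformly, independently of the $X_i,w_e,\tau_e$. Then reprogram the points in (9) so that the equations hold, for all $e$ in the real case and for $e\in F$ in the ideal case.

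*Claim 1. Given $(X_{\bar f},Z,\tau_F)$, the program distinguishes the two instances with advantage at most $T2^{-\ell}$.*

The executions agree until a query contains $(e,\tau_e)$ for some $e\notin F$. In the ideal instance, these tokens are independent of the program's view. A union bound over queries proves the claim.

*Claim 2. Given $(X_{B_f},Z,\tau_F)$ in the ideal instance, the program outputs $X_{A_f}$ with probability at most $(T+1)^{2|F|}2^{-un}$.*

Fix everything, including the program's coins, except the *secrets*: $X_i$ for $i\in A_f$ and $w_e$ for $e\in F$. The *pattern* of a run records, for each of the $2|F|$ rules, the time of the first query to its reprogrammed point, or that there is none. There are at most $(T+1)^{2|F|}$ patterns.

A pattern determines a labeling of the secrets. Initially only $X_{B_f}$ is known. Process the first queries in time order. At each one, label the unknown premises *guessed*, and then declare the premises and conclusions known. Finally, label every still unknown $X_i$ with $i\in A_f$ as guessed.

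In a successful run, the pattern and the values of the unguessed secrets determine all the secrets. Indeed, we can replay the run. At the first query to a rule's point, the query displays the premises. Each conclusion is either known already or unguessed, so we can compute the answer. All other queries go to the base oracle or to points already identified. The output supplies the remaining guessed secrets. Thus success with a given pattern has probability at most $2^{-g}$, where $g$ is the total length of its guessed secrets.

If some $X_i$ is guessed, then $g\ge Mn\ge un$. Otherwise, let $F'$ consist of the terms whose forward rule makes a new variable known. Then $F'$ derives $f$. For $e\in F'$, the backward rule cannot have been queried first, since that would already have made all of $X_{\bar e}$ known. No other rule reveals $w_e$, so $w_e$ is guessed. Hence $g\ge h(F')n\ge un$, proving the claim.

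**Programs that depend on the oracle.** The optimal program is chosen after the oracle is fixed. The salt lets us account for this.

**Lemma 14.** Consider a game, indexed by a program $P$, that chooses a uniform $Mn$-bit salt $z$ and makes at most $q$ oracle queries. Suppose its winning probability over $\mathcal O_z$ is at most $\beta$, for every $P$, every $z$ and every fixing of the rest of the oracle. Put $t=n(T+n+1)$. Except with probability $2^{-n}$ over $\mathcal O$, every program of length at most $T$ wins with probability at most
$$(1+1/n)\big(\beta+tq2^{-Mn}\big).$$

*Proof.* Fix $P$, and let $p(\mathcal O)$ be its winning probability. Run the game $t$ times with the same oracle and independent coins. Conditioned on the earlier runs, the next salt has appeared in an earlier query with probability at most $tq2^{-Mn}$. Otherwise its part of the oracle is still uniform. Therefore
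$$\mathbb E[p(\mathcal O)^t]\le\big(\beta+tq2^{-Mn}\big)^t.$$
By Markov's inequality, the stated bound fails for $P$ with probability at most $(1+1/n)^{-t}\le2^{-T-n-1}$. Take a union bound over the fewer than $2^{T+1}$ programs. ∎

**Verification of (T2).** Let $p_{\rm real}$ and $p_{\rm ideal}$ be the probabilities, for a fixed oracle, of the event in (T2) in the two instances. Apply Lemma 14 to two games.

In the first, a fair coin selects an instance, and the player answers "real" when that event occurs. Its winning probability is $\frac12+\frac12(p_{\rm real}-p_{\rm ideal})$. Claim 1 and the lemma give
$$p_{\rm real}\le p_{\rm ideal}+o(1).$$

In the second, the program's sampler tries to output $X_{A_f}$ in the ideal instance. If the program is a model relative to the fixed oracle, its winning probability equals $\mathbb E_{\rm ideal}[P(X_{A_f}\mid X_{B_f},Z,\tau_F)]$. Claim 2 and the lemma bound this by $\mathrm{poly}(n)2^{-un}$. Markov's inequality then gives
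$$p_{\rm ideal}\le\mathrm{poly}(n)2^{-\varepsilon n}.$$

By Borel–Cantelli, both bounds hold almost surely for all large $n$ and all $T$-time models of length at most $T$. Intersecting over the countably many choices of $f,F,\varepsilon,c$ proves (T2). Lemma 7 now gives the joint profile $(s,h)$, and letting $\eta\to0$ proves Theorem 11. ∎
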